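# Fitted Likelihood Estimation without Bellman Completeness: An $e^{\sqrt H}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Fitted Likelihood Estimation (FLE), the algorithm of Wu, Uehara and Sun for learning the return distribution of a policy from offline transitions, when its function classes are not Bellman complete. We work in the regime where least-squares fitting is stable: the classes are convex and contain the truth, and the data are on-policy or nearly so. We show that the worst-case sample complexity of FLE in this regime is neither polynomial nor exponential in the horizon $H$. Up to polynomial factors, it equals $e^{\sqrt H}$. The upper bound holds in total variation distance for all convex classes of finite bracketing number, with vector-valued rewards and no bound on density ratios. The lower bound holds on a deterministic chain, for mixtures of polynomially many known densities. Finally, for finite-dimensional classes, replacing each maximum likelihood step by a posterior mean reduces the horizon dependence of the per-step sample size to $H$, and gives an oracle inequality that does not need realizability.

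## 1 Introduction

Many decisions depend on the whole distribution of a policy's return, including its spread and its tails. Wu et al. (2023) proposed a simple way to learn this distribution from logged transitions. Their algorithm, Fitted Likelihood Estimation (FLE), moves backward in time. At each step it draws synthetic returns from the model it has just fitted, adds the observed rewards, and fits a new model by Maximum Likelihood Estimation (MLE). With $m$ samples per step, its total variation error is of order $H/\sqrt m$. This guarantee assumes distributional Bellman completeness: the Bellman backup of *every* candidate distribution must again be a candidate.

In this work, we ask what FLE does without completeness. There is a natural guess. FLE generalizes Fitted Q Evaluation (FQE), and FQE needs no completeness when the class is convex and the data are on-policy. The backup and the least-squares projection are then both non-expansive, so errors only add up. The same geometry exists for likelihoods. The backup does not increase Kullback–Leibler (KL) divergence. Moreover, if a convex class contains the truth $Z$, then the population MLE $\Pi g$ of any target $g$ satisfies $\mathrm{KL}(Z\|\Pi g)\le \mathrm{KL}(Z\|g)$ (Csiszár & Tusnády, 1984). One therefore expects a polynomial sample complexity for FLE with mixture classes.

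We prove that this guess is wrong, and we determine the correct rate. For convex realizable classes and on-policy data, the error of FLE is at most of order
$$H e^{\sqrt H/2}\sqrt{\iota/m},$$
where $\iota$ is a log bracketing number (Theorem 4.4). For some mixture classes with $O(H^5)$ components, it is at least of order $\min\{1,He^{\sqrt H/2}/\sqrt m\}$ (Theorem 4.6). The constant in the exponent is therefore exact: with $m$ samples per step, FLE is reliable in the worst case up to horizon about $\log^2 m$, and no further.

The amplification is a finite-sample effect. MLE may assign no mass to a small region that its sample missed. Such a hole makes the KL divergence infinite, so non-expansiveness says nothing about later steps. We show that later steps can enlarge the hole, and we find the fastest rate at which they can do so.

Finally, we show that a small change removes the effect. If each MLE is replaced by the posterior mean under a uniform prior, then for $D$-dimensional classes the expected KL error is at most $HD/(m+1)$ plus the sum of the approximation errors of the true return distributions (Theorem 4.9).

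### 1.1 Related Works

**Distributional offline policy evaluation.** The closest work is Wu et al. (2023), whose algorithm we analyze. Their finite-sample bounds, and the likelihood-based bounds of Wang et al. (2023), assume completeness. Hong et al. (2025) extend the fitted approach to other divergences. Hong et al. (2024) avoid completeness with a different method, Bellman residual minimization, for tabular problems and for deterministic transitions. They also report simulations in which FLE converges to a wrong answer. We know of no earlier sample complexity bound for FLE under realizability in place of completeness.

**Fitted methods without completeness.** The on-policy stability of least-squares projections goes back to Tsitsiklis & Van Roy (1997). Van der Laan & Kallus (2026a) recover it off-policy by reweighting. Van der Laan & Kallus (2026b) combine KL projection with data processing to estimate occupancy ratios without completeness. Their classes are convex and bounded on the logarithmic scale, which rules out holes. For general off-policy data, realizability and concentrability do not suffice even for expected returns (Foster et al., 2022).

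**Iterated and misspecified MLE.** Training a model on its own samples is known to erase tails (Shumailov et al., 2024). Barzilai & Shamir (2025) prove consistency of iterated MLE for regular families when data accumulate, and construct irregular families that collapse at once. The fragility of MLE under small misspecification is classical (Birgé, 2006). Compton et al. (2026) study a single round of mixture estimation in KL without bounded density ratios.

We borrow several tools. Comparing the MLE with its mixture with the truth is a standard device for convex classes (van de Geer, 2000). The posterior mean is the universal portfolio of Cover (1991). We analyze it with the shrinking argument of Blum & Kalai (1999), the leave-one-out argument used for Laplace's rule (see Mourtada & Gaïffas, 2022), and the four-point inequality of Csiszár & Tusnády (1984). The new ingredients are the potential function of Section 4.1 and the construction that matches it.

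## 2 Preliminaries

**Notations.** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $t_+=\max\{t,0\}$. We write $d_{tv}(f,g)=\frac12\|f-g\|_1$. For a convex function $\phi\ge 0$ with $\phi(1)=0$ and $\phi(u)/u\to1$ as $u\to\infty$, a density $Z$, and an integrable $f\ge0$, we define
$$D_\phi(f,Z)=\int_{Z>0}Z\,\phi(f/Z)+\int_{Z=0}f .$$
This is the usual $f$-divergence, and it is jointly convex. The choice $\phi(u)=u-1-\log u$ gives $\mathrm{KL}(Z\|f)$.

### 2.1 Finite-Horizon MDPs

An MDP has state space $\mathcal X$, action space $\mathcal A$, transition kernel $P$, reward distributions $r(x,a)$ on $[0,1]^d$, horizon $H$, and initial distribution $\mu$. Fix a policy $\pi$. Let $d^\pi_h$ be its state-action distribution at step $h$, and let $P^\pi$ be its state-action transition kernel.

We write $Z_h^\pi(\cdot\mid x,a)$ for the density of $r_h+\dots+r_H$ given $(x_h,a_h)=(x,a)$. The target is $Z^\pi=\mathbb E_{d_1^\pi}Z_1^\pi(x,a)$. The distributional Bellman operator is
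$$[\mathcal T^\pi f](z\mid x,a)=\mathbb E_{r\sim r(x,a),\,(x',a')\sim P^\pi(x,a)}\,f(z-r\mid x',a'),$$
so that $Z_h^\pi=\mathcal T^\pi Z_{h+1}^\pi$. We assume all return distributions have densities with respect to a measure $\nu$. This is either Lebesgue measure or counting measure on a lattice containing the rewards.

### 2.2 Offline Policy Evaluation Setup

We are given independent datasets $\mathcal D_1,\dots,\mathcal D_H$. Each $\mathcal D_h$ consists of $m$ i.i.d. tuples $(x,a,r,x')$ with $(x,a)\sim\rho_h$, $r\sim r(x,a)$ and $x'\sim P(x,a)$. We are also given classes $\mathcal F_1,\dots,\mathcal F_H$ of conditional densities.

Let $N_h$ be the bracketing number of $\mathcal F_h$ at scale $1/m$ in $L^1(\rho_h\otimes\nu)$. That is, $N_h$ is the least number of pairs of nonnegative functions $L\le U$ with $\|U-L\|_1\le 1/m$ such that every $f\in\mathcal F_h$ lies pointwise between some pair. For $\delta\in(0,1)$ we set
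$$\iota=\log\big(eH\max_hN_h/\delta\big).$$
If $\mathcal F_h$ consists of the mixtures of $D$ known conditional densities, then rounding the weights gives $N_h\le(mD+1)^D$.

## 3 Fitted Likelihood Estimation and Its Posterior-Mean Variant

Both algorithms that we study have the following form.

> **Algorithm 1.** For $h=H,H-1,\dots,1$:
>
> 1. For each $(x,a,r,x')\in\mathcal D_h$, draw $a'\sim\pi(x')$ and $y\sim\hat f_{h+1}(\cdot\mid x',a')$, and form the triple $\xi=(x,a,r+y)$. When $h=H$, take $y=0$.
> 2. Discard any triple at which all members of $\mathcal F_h$ vanish.
> 3. Fit $\hat f_h\in\mathcal F_h$ to the remaining triples.
>
> Output $\hat f=\mathbb E_{d_1^\pi}\hat f_1(x,a)$.

For $\xi=(x,a,z)$ we abbreviate $f(z\mid x,a)$ to $f(\xi)$. Given $\hat f_{h+1}$, the $m$ triples of step $h$ are i.i.d. with density $\mathcal T^\pi\hat f_{h+1}$ with respect to $\rho_h\otimes\nu$. Here $\mathcal T^\pi \hat f_{H+1}$ means $Z_H^\pi$. Step 2 only prevents the likelihood from vanishing identically, which can happen without completeness.

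**FLE** (Wu et al., 2023) takes $\hat f_h\in\arg\max_{f\in\mathcal F_h}\prod_i f(\xi_i)$. We assume that a measurable maximizer exists.

**Posterior-mean FLE** applies when $\mathcal F_h=\{f_w:w\in W_h\}$, where $W_h$ is a compact convex set of dimension at most $D$ and $w\mapsto f_w(\xi)$ is affine. It takes
$$\hat f_h=\frac{\int_{W_h}f_w\prod_if_w(\xi_i)\,dw}{\int_{W_h}\prod_if_w(\xi_i)\,dw},\tag{1}$$
where $dw$ is Lebesgue measure on the affine hull of $W_h$. To sample from $\hat f_h$, one draws $w$ from the posterior, which is log-concave, and then samples from $f_w$.

## 4 Theoretical Analysis

We bound the error of FLE from above in Section 4.1 and from below in Section 4.2. Section 4.3 treats the posterior mean. The proofs are in Appendix B.

### 4.1 Upper Bound

Our first assumption says that the data follow the dynamics of $\pi$ up to bounded factors.

**Assumption 4.1 (Stepwise coverage).** There are constants $C_1,\dots,C_H\ge1$ such that $d_1^\pi\le C_1\rho_1$ and $\rho_hP^\pi\le C_{h+1}\rho_{h+1}$ for $h<H$. We write $C=\prod_hC_h$.

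On-policy transitions, meaning $\rho_h=d_h^\pi$, have $C=1$. They can also be obtained by rejection sampling when the ratios $d_h^\pi/\rho_h$ are known and bounded. Data from a behavior policy $\pi_b$ with $\pi\le(1+c/H)\pi_b$ have $C\le e^c$. Assumption 4.1 is stronger than the coverage condition of Wu et al. (2023). In exchange, we assume nothing about the backups of incorrect candidates.

**Assumption 4.2 (Convexity and realizability).** Each $\mathcal F_h$ is convex and contains $Z_h^\pi$.

The analysis needs a divergence that stays finite on holes and grows as slowly as possible under MLE. For $\ell\ge1$, define
$$\omega_\ell(t)=\exp\sqrt{\frac{(\log(1/t)-1)_+}{\ell}},\qquad 
\phi_\ell(u)=u-1+\int_u^1\min\Big\{e^{\ell+2},\frac{\omega_\ell(t)}t\Big\}\,dt,\tag{2}$$
and set
$$\Phi_{h,\ell}(f)=\mathbb E_{x,a\sim\rho_h}D_{\phi_\ell}\big(f(x,a),Z_h^\pi(x,a)\big).$$
The function $\phi_\ell$ agrees with the KL generator for $u\ge1/e$. It charges deeper underestimation somewhat more than KL does, and it becomes linear below $u=e^{-\ell-1}$. The next lemma shows that one MLE step multiplies this potential by about $1+1/(2\ell)$, at a statistical cost of about $e^\ell/m$.

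**Lemma 4.3.** Under Assumption 4.2, fix $h\in[H]$ and $\ell\ge1$. With probability at least $1-\delta/H$, FLE satisfies
$$\Phi_{h,\ell}(\hat f_h)\le e^{\frac1H+\frac1{2\ell-1}}\Big(\Phi_{h,\ell}(\mathcal T^\pi\hat f_{h+1})+\frac{18He^{\ell+2}\iota}{m}\Big).$$

Taking $\ell\approx\sqrt k$ at the $k$-th fit balances the two effects.

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, FLE satisfies
$$d_{tv}(\hat f,Z^\pi)\le55\,H\,e^{\sqrt H/2}\sqrt{\frac{C\iota}{m}}.$$

This has the form of the bound of Wu et al. (2023), with the factor $e^{\sqrt H/2}$ replacing completeness.

**Remark 4.5 (Convexity is needed).** Without convexity, no such bound holds even for $H=2$ and classes of size two. The example follows the idea of Birgé (2006) and Barzilai & Shamir (2025). Let $m\ge4$, let the first reward be zero, and let the second have the uniform density $Z$ on $[0,1]$. Let $f$ equal $1+1/m$ on $[2/m,1]$ and place its remaining mass, which exceeds $1/m$, on $(1,2]$. Take $\mathcal F_2=\{Z,f\}$ and $\mathcal F_1=\{Z,\mathrm{Unif}[0,2]\}$.

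The first fit selects $f$ with probability $(1-2/m)^m\ge1/16$. A synthetic return then lands in $(1,2]$ with probability at least $1-1/e$, and the final error is $1/2$.

### 4.2 Lower Bound

We next show that the factor $e^{\sqrt H/2}$ cannot be removed. Consider the deterministic chain with $H$ states and one action. All rewards are zero except the last, which is uniform on $[0,1]$. The data are on-policy, so $C=1$.

**Theorem 4.6.** There is an absolute constant $c_0$ with the following property. For all $H\ge4$ and $m\ge1$, there are classes $\mathcal F_1,\dots,\mathcal F_H$ for this chain, each containing $Z_h^\pi$ and each the convex hull of at most $c_0H^5$ densities, such that with probability at least $0.9$, FLE satisfies
$$d_{tv}(\hat f,Z^\pi)\ge\frac1{51}\min\Big\{1,\frac{He^{\sqrt H/2}}{\sqrt m}\Big\}.$$

The intuition is as follows. Mixing the truth $Z$ into a candidate $f$ fails to raise the likelihood exactly when the sample mean of $Z/f$ is at most one. If the previous model has a hole of true mass $\eta$, that region contributes nothing to the sample mean, which leaves a slack of $\eta$. The next class can use this slack to lower the density beside the hole.

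Once the density there has fallen by a factor of about $m\eta$, the sample misses that region too, and the hole grows. At the best possible speed, $\ell=\log(m\eta)$ increases by $1/(2\ell)$ per step, so $\ell\approx\sqrt k$ after $k$ steps.

The two theorems determine the sample complexity. Consider all on-policy instances whose classes are realizable convex hulls of at most $c_0H^5$ conditional densities. Let $m^\star(H,\varepsilon)$ be the least sample size from which onward FLE has error at most $\varepsilon$, with probability at least $0.9$, on every such instance.

**Corollary 4.7.** For $H\ge4$ and $\varepsilon<1/51$,
$$\frac{H^2e^{\sqrt H}}{(51\varepsilon)^2}\le m^\star(H,\varepsilon)\le O\Big(\frac{H^8e^{\sqrt H}\log(1/\varepsilon)}{\varepsilon^2}\Big).$$
In particular, $\log m^\star(H,\varepsilon)=\sqrt H+O(\log H)$ for fixed $\varepsilon$.

**Remark 4.8 (Correct constraints can hurt).** The construction uses only $O(H^5)$ densities over all steps. Their convex hull, used at every step, is Bellman complete for the chain, and FLE then needs only polynomially many samples. The failure comes from passing to *smaller* convex classes that still contain the truth.

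### 4.3 Posterior Mean

The posterior mean is positive wherever some member of the class is, so it creates no holes. Its errors accumulate additively in KL divergence.

**Theorem 4.9.** Under Assumption 4.1, posterior-mean FLE satisfies
$$\mathbb E\,\mathrm{KL}(Z^\pi\|\hat f)\le C\sum_{h=1}^H\Big(\inf_{f\in\mathcal F_h}\mathbb E_{\rho_h}\mathrm{KL}\big(Z_h^\pi(x,a)\,\|\,f(x,a)\big)+\frac D{m+1}\Big).$$
In particular, if $Z_h^\pi\in\mathcal F_h$ for all $h$, then $\mathbb E\,d_{tv}(\hat f,Z^\pi)\le\sqrt{CHD/(2m)}$.

The approximation terms involve only the true return distributions, and no inherent Bellman error appears. On the instances of Theorem 4.6, the posterior mean needs polynomially many samples with the same classes.

## 5 Discussion and Future Work

We showed that on convex realizable classes with on-policy data, FLE has worst-case sample complexity $e^{\sqrt H}$ up to polynomial factors, although its population version is non-expansive. For finite-dimensional classes, a posterior mean restores a polynomial rate.

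The lower bound is a worst-case statement. Its classes depend on $m$, and we have not optimized its polynomial factors. We do not know whether a bounded number of mixture components can produce the same growth. Another open direction is the discounted version of FLE, which uses one class at every iteration and must also forget its initialization.

## A Supporting Lemmas

### A.1 Data Processing

**Lemma A.1.** Under Assumption 4.1, for every conditional density $f$ and every $h<H$,
$$\mathbb E_{\rho_h}D_\phi(\mathcal T^\pi f,Z_h^\pi)\le C_{h+1}\,\mathbb E_{\rho_{h+1}}D_\phi(f,Z_{h+1}^\pi).$$
Moreover, $D_\phi(\hat f,Z^\pi)\le C_1\mathbb E_{\rho_1}D_\phi(\hat f_1,Z_1^\pi)$.

*Proof.* The densities $[\mathcal T^\pi f](x,a)$ and $Z_h^\pi(x,a)$ are mixtures, with the same weights, of the same translates of $f(x',a')$ and $Z^\pi_{h+1}(x',a')$. By joint convexity and translation invariance, the left side is at most $\mathbb E_{\rho_hP^\pi}D_\phi(f,Z_{h+1}^\pi)$. Now use Assumption 4.1 and $D_\phi\ge0$. The second claim follows in the same way. ∎

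### A.2 The Potential

Fix $\ell\ge1$ and drop it from the notation. Put
$$B=e^{\ell+2},\qquad u_0=e^{-\ell-1},\qquad G(s)=s\log s-s+1 .$$
Let $\chi(u)$ denote the integral in (2), so that $\phi(u)=u-1+\chi(u)$. The function $\omega$ is non-increasing, equals $1$ on $[1/e,\infty)$, and satisfies $\omega(u_0)=e$. Hence $\omega(t)/t$ is decreasing and equals $B$ at $t=u_0$. The substitution $t=e^{-1-\ell y^2}$ gives
$$\phi(u)=\begin{cases}u-1-\log u,&u\ge1/e,\\ u+2\ell\,G(\omega(u)),&u_0\le u\le1/e,\\ u+2\ell+e-Bu,&0\le u\le u_0.\end{cases}\tag{3}$$
In particular, $\phi\ge2\ell$ on $[0,u_0]$.

**Lemma A.2.**

1. The function $\phi$ is convex and $(B-1)$-Lipschitz.
2. We have $\phi(u)\ge(\sqrt u-1)^2$ for all $u\ge 0$.
3. If $\ell'\ge\ell$, then $\phi_{\ell'}/\ell'\le\phi_\ell/\ell$.

*Proof.* (1) The derivative $\phi'(u)=1-\min\{B,\omega(u)/u\}$ is non-decreasing and lies in $[1-B,1)$.

(2) For $u\ge u_0$ we have $\phi(u)\ge u-1-\log u$, and $\log u\le2(\sqrt u-1)$. For $u<u_0$ we have $\phi(u)\ge2\ell\ge1$.

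(3) On $[u_0,\infty)$ we have $\phi_{\ell'}\le\phi_\ell$, because $\omega_{\ell'}\le\omega_\ell$ with equality on $[1/e,\infty)$. At $u=0$ the claim reads $2+e/\ell'\le2+e/\ell$. On $[0,u_0]$ the function $\phi_\ell$ is affine and $\phi_{\ell'}$ is convex, so the claim follows from the two endpoints. ∎

**Lemma A.3.** For all $u>0$ and $v\ge0$,
$$\Big(1-\frac1{2\ell}\Big)\phi(u)\le\phi(v)+v\Big(\frac1u-1\Big)+u-1 .$$

*Proof.* The claim is equivalent to
$$\chi(u)-\chi(v)\le\frac vu-1+\frac{\phi(u)}{2\ell}.$$

Suppose first that $u,v\ge u_0$. Since $\omega$ is non-increasing, in either order of $u$ and $v$,
$$\chi(u)-\chi(v)=\int_u^v\frac{\omega(t)}t\,dt\le\omega(u)\log\frac vu\le\frac vu-1+G(\omega(u)).$$
The last step uses $\max_{y>0}(s\log y-y)=s\log s-s$. By (3), $G(\omega(u))\le\phi(u)/(2\ell)$.

Suppose next that $v<u_0\le u$. On $[0,u_0]$ the function $v\mapsto\chi(v)+v/u$ has slope $-B+1/u<0$. So this case follows from the case $v=u_0$.

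Suppose finally that $u<u_0$. Then $\phi(u)\ge2\ell$, so it suffices to show $\chi(u)-\chi(v)\le v/u$. This is clear for $v\le u$. For $v>u$, the integrand in (2) is at most $e/t$, so $\chi(u)-\chi(v)\le e\log(v/u)\le v/u$. ∎

The function $1/u-1$ is unbounded, so we replace it by a bounded version. For $0<\tau\le1/2$, let
$$\psi(u)=\frac{1-u}{\tau+(1-\tau)u},\qquad\psi(\infty)=-\frac1{1-\tau}.$$

**Lemma A.4.** For all $u,v\ge0$,
$$\Big(1-\frac1{2\ell}-4B\tau\Big)\phi(u)\le(1+4\tau)\phi(v)+v\,\psi(u)+u-1 .$$

*Proof.* Let $u\le1$, and put $\tilde u=u+\tau(1-u)^2>0$. Then $\tilde u\,(1+\tau(1-u))\ge u+\tau(1-u)$, which says that $1/\tilde u-1\le\psi(u)$. Apply Lemma A.3 at $\tilde u$, and use $\phi(\tilde u)\ge\phi(u)-(B-1)\tau(1-u)^2$. This gives
$$\Big(1-\frac1{2\ell}\Big)\phi(u)\le\phi(v)+v\psi(u)+u-1+B\tau(1-u)^2 .$$
The claim follows because $(1-u)^2\le4(1-\sqrt u)^2\le4\phi(u)$.

Let $u>1$, and put $s=1-1/u$. Then $\psi(u)=-s/(1-\tau s)\ge-s-2\tau s^2$. Since $s\le\min\{1,2(\sqrt u-1)\}$ and $v\le2(\sqrt v-1)^2+2$, we have $vs^2\le2\phi(v)+8\phi(u)$. Therefore
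$$v(1/u-1)\le v\psi(u)+4\tau\phi(v)+16\tau\phi(u).$$
Insert this into Lemma A.3 and use $16\le4B$. ∎

### A.3 The Posterior Mean

**Lemma A.5.** Let $\xi_1,\dots,\xi_{m+1}$ be i.i.d. from any distribution. Let $\bar f$ be the posterior mean (1) computed from the retained triples among the first $m$. Then for every $w^*\in W_h$, with the convention $0/0=0$,
$$\mathbb E\,\frac{f_{w^*}(\xi_{m+1})}{\bar f(\xi_{m+1})}\le1+\frac D{m+1}.$$

*Proof.* Let $S\subseteq[m+1]$ index the triples at which some $f_w$ is positive. Put $\mathcal L(w)=\prod_{i\in S}f_w(\xi_i)$, and let $\mathcal L_{-i}$ omit the $i$-th factor. Each factor is affine, nonnegative and not identically zero, so it is positive on the relative interior of $W_h$.

For $i\in S$, the posterior mean computed without $\xi_i$ takes the value $\int\mathcal L/\int\mathcal L_{-i}$ at $\xi_i$. By exchangeability, the expectation in the lemma equals
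$$\frac1{m+1}\,\mathbb E\,\frac{\int\sum_{i\in S}f_{w^*}(\xi_i)\mathcal L_{-i}(w)\,dw}{\int\mathcal L(w)\,dw}.$$
Since each factor is affine,
$$\sum_{i\in S}f_{w^*}(\xi_i)\mathcal L_{-i}(w)=|S|\,\mathcal L(w)+\langle\nabla\mathcal L(w),w^*-w\rangle .$$
For $t\in[0,1)$, the map $w\mapsto(1-t)w+tw^*$ sends $W_h$ into itself. A change of variables gives
$$\int\mathcal L\big((1-t)w+tw^*\big)\,dw\le(1-t)^{-D}\int\mathcal L .$$
Equality holds at $t=0$, so differentiating there gives $\int\langle\nabla\mathcal L,w^*-w\rangle\,dw\le D\int\mathcal L$. Hence the expectation is at most $(m+1+D)/(m+1)$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.3

Condition on $\hat f_{h+1}$. Write $Z=Z_h^\pi$, $g=\mathcal T^\pi\hat f_{h+1}$ and $\Phi=\Phi_{h,\ell}$. Integrals are with respect to $\rho_h\otimes\nu$, and a ratio $f/Z$ is read as $\infty$ where $Z=0$. Set
$$\tau=\frac1{16HB},\qquad R(u)=1-\tau\psi(u)=\frac u{\tau+(1-\tau)u}.$$
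The function $R$ is nonnegative and increasing on $[0,\infty]$.

**The likelihood inequality.** By convexity, some member of $\mathcal F_h$ is positive at all retained triples, so $\hat f_h$ is too. At a retained triple,
$$R(\hat f_h/Z)=\frac{\hat f_h}{(1-\tau)\hat f_h+\tau Z}.$$
The denominator belongs to $\mathcal F_h$, so the product of these ratios is at least one. At a discarded triple, $Z=0$ and $R(\infty)\ge1$. Hence, if $U$ is the upper function of a bracket containing $\hat f_h$,
$$\prod_{i=1}^mR\big((U/Z)(\xi_i)\big)\ge1 .$$
For each fixed $U$, this product has expectation
$$\Big(1-\tau\int g\,\psi(U/Z)\Big)^m\le\exp\Big(-m\tau\int g\,\psi(U/Z)\Big).$$
By Markov's inequality and a union bound over the $N_h$ brackets, with probability at least $1-N_he^{-\iota}\ge1-\delta/H$ the bracket containing $\hat f_h$ satisfies
$$\int g\,\psi(U/Z)\le\frac\iota{m\tau}.\tag{4}$$

**The potential inequality.** On $\{Z>0\}$, apply Lemma A.4 with $u=U/Z$ and $v=g/Z$, and multiply by $Z$. On $\{Z=0\}$, use $U\le(1+4\tau)g+g\,\psi(\infty)+U$. Integrating gives
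$$\Big(1-\frac1{2\ell}-\frac1{4H}\Big)\Phi(U)\le(1+4\tau)\Phi(g)+\int g\,\psi(U/Z)+\int U-1 .$$
We have $\int U-1\le1/m$, and $\Phi(\hat f_h)\le\Phi(U)+B/m$ by Lemma A.2(1). Together with (4) and $B\ge20$, this yields
$$\Big(1-\frac1{2\ell}-\frac1{4H}\Big)\Phi(\hat f_h)\le\Big(1+\frac1{80H}\Big)\Phi(g)+\frac{18HB\iota}m .$$
The coefficient on the left is at least $(1-\frac1{2\ell})(1-\frac1{2H})$. The lemma now follows from
$$\Big(1-\frac1{2\ell}\Big)^{-1}\le e^{1/(2\ell-1)},\qquad \frac{1+1/(80H)}{1-1/(2H)}\le e^{1/H}.\qquad\blacksquare$$

### B.2 Proof of Theorem 4.4

Index the fits by $k=H-h+1$, and let $\ell_k=\sqrt k+\frac12$. With probability at least $1-\delta$, Lemma 4.3 holds at every step with $\ell=\ell_k$. Define
$$E_k=\frac{\Phi_{h,\ell_k}(\hat f_h)}{\ell_k\,e^{\sqrt k}},\qquad E_0=0,\qquad C_{H+1}=1.$$
Lemmas A.1 and A.2(3) give
$$\Phi_{h,\ell_k}(\mathcal T^\pi\hat f_{h+1})\le C_{h+1}\,\ell_k\,e^{\sqrt{k-1}}E_{k-1}.$$
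For $k=1$ both sides are zero. Also,
$$\frac1{2\ell_k-1}=\frac1{2\sqrt k}\le\min\Big\{\frac12,\ \sqrt k-\sqrt{k-1}\Big\}.$$
Substituting into Lemma 4.3, we get
$$E_k\le e^{1/H}\Big(C_{h+1}E_{k-1}+\frac{18e^3H\iota}{m\sqrt k}\Big).$$
Unrolling, and using $\sum_{k\le H}k^{-1/2}\le2\sqrt H$, gives $C_1E_H\le36e^4CH^{3/2}\iota/m$.

By Cauchy–Schwarz, $d_{tv}^2(f,g)\le\int(\sqrt f-\sqrt g)^2$. Lemmas A.2(2) and A.1, together with $\ell_H\le\frac32\sqrt H$, now give
$$d_{tv}^2(\hat f,Z^\pi)\le C_1\Phi_{1,\ell_H}(\hat f_1)\le54e^4\,\frac{CH^2e^{\sqrt H}\iota}m .$$
Since $54e^4<55^2$, the theorem follows. ∎

### B.3 Proof of Theorem 4.6

On the chain, every $Z_h^\pi$ is the constant density $1$ on $[0,1]$. Each fit is the MLE from $m$ i.i.d. draws from the previous fit, and the first fit sees uniform draws. Set
$$K=4000H^2,\quad A=1000KH,\quad\epsilon=\frac1{2\sqrt H},\quad\alpha=1-\epsilon,\quad M=\lceil2A/\epsilon\rceil .$$

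**Small samples.** Suppose $m<2000KH^2$. Use the class $\{1\}$ for all fits but the last. For the last fit, use the mixtures of the uniform densities on $2m=O(H^4)$ equal bins. The MLE is the histogram. It vanishes on at least half of $[0,1]$, so its error is at least $1/2$. From now on, $m\ge2000KH^2$.

**The classes.** Let $J$ be the largest integer at most $H-1$ with $Ke^{\sqrt J}/m\le e^{-2}$. Then $J\ge1$. The first $H-J-1$ fits use the class $\{1\}$. We number the remaining fits $k=1,\dots,J+1$.

Put $\eta_0=0$ and $q_0=p_0=1$. For $k\in[J]$, define
$$\eta_k=\frac Kme^{\sqrt k},\qquad b_k=e^\alpha\eta_k,\qquad q_k(z)=\prod_{j\le k}\min\Big\{1,\frac z{b_j}\Big\},\qquad p_k=\frac{q_k\mathbf 1_{(\eta_k,1]}}{c_k},$$
where $c_k=\int_{\eta_k}^1q_k$. The function $q_k$ is non-decreasing and equals $1$ on $[b_k,1]$. Since $b_k<1/2$, we have $1/2\le c_k\le1$.

For the last fit, put
$$\eta_{J+1}=\eta_J,\qquad\beta=\sqrt{\eta_J/2},\qquad p_{J+1}=\big(1+\beta\mathbf 1_{(1/2,3/4]}-\beta\mathbf 1_{(3/4,1]}\big)\,p_J .$$
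This is a density because $p_J$ is constant on $(1/2,1]$.

For $j\in[J]$, cut the shell $(\eta_{j-1},\eta_j]$ into $M$ equal bins. The class for fit $k$ is the convex hull of the following generators:

- the true density $1$;
- the density $p_k$;
- the uniform densities on the bins contained in $(0,\eta_k]$.

There are at most $JM+2=O(H^5)$ generators. No triple is discarded, since the class contains $1$.

**The density at the edge of the hole.** For $k\in[J]$,
$$-\log q_k(\eta_k)=\sum_{j=1}^k(\alpha+\sqrt j-\sqrt k)_+ .$$
The summand is non-decreasing in $j$. So the sum exceeds the integral
$$\int_0^k(\alpha+\sqrt t-\sqrt k)_+\,dt=\alpha^2\sqrt k-\frac{\alpha^3}3$$
by an amount in $[0,\alpha]$. Since $\alpha^2\sqrt k\ge\sqrt k-1$, the sum lies in $[\sqrt k-\frac43,\sqrt k+1]$. Therefore
$$K/e\le m\,\eta_k\,q_k(\eta_k)\le4K.\tag{5}$$

**The form of the fits.** At fit $k$, let $n_I$ be the number of samples in bin $I$. Let $m_k$ be the number of samples in $(\eta_k,1]$, with $m_0=m$, and let $\bar X_k$ be the average of $1/p_k$ over those samples. Let $\mathcal E_k$ be the event that the following hold at every fit $j\le k$:

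- (a) the new shell $(\eta_{j-1},\eta_j]$ receives at most $A$ samples;
- (b) $m_j\ge m/2$;
- (c) $\bar X_j<1-\epsilon\eta_j/2$.

We claim that on $\mathcal E_k$, almost surely, the unique MLE at fit $k$ is
$$f^{(k)}=\sum_{I\subset(0,\eta_k]}\frac{n_I}m\cdot\frac{\mathbf 1_I}{|I|}+\frac{m_k}m\,p_k.\tag{6}$$

Suppose this holds for the earlier fits. Then a bin that was empty at an earlier fit, at or after its introduction, receives no more samples. By (a), each shell has at most $A$ occupied bins. The union $O$ of the occupied bins therefore satisfies
$$|O|\le A\eta_k/M\le\epsilon\eta_k/2 .$$

Let $z_1,\dots,z_m$ be the current sample, and put $S(f)=\frac1m\sum_if(z_i)/f^{(k)}(z_i)$. Then $S=1$ for $p_k$ and for each occupied bin, and $S=0$ for each empty bin. For the true density, (c) gives
$$S(1)=|O|+\bar X_k<1 .$$
Hence every $f$ in the class satisfies
$$\frac1m\sum_i\log\frac{f(z_i)}{f^{(k)}(z_i)}\le S(f)-1\le0 .$$
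Equality requires that $f$ put no weight on the generator $1$ or on empty bins, and that $f=f^{(k)}$ at every sample. This forces $f=f^{(k)}$ and proves the claim.

**The probability of (a) and (b).** Work on $\mathcal E_{k-1}$. By (5), for $k\le J$ the conditional expected number of samples in the new shell is at most
$$2m\eta_kq_{k-1}(\eta_k)=2e^\alpha m\eta_kq_k(\eta_k)\le22K .$$
For $k=J+1$ the shell is empty. So (a) fails at fit $k$ with conditional probability at most $22K/A=0.022/H$.

By (6), the conditional mean of $m-m_k$ is at most $(m-m_{k-1})+22K$. By induction, $\mathbb E[(m-m_k)\mathbf 1_{\mathcal E_{k-1}}]\le22Kk$. So the probability that $\mathcal E_{k-1}$ holds and (b) fails at fit $k$ is at most $44KH/m\le0.022/H$.

**The probability of (c).** Condition on the past, within $\mathcal E_{k-1}$, and on which samples fall in $(\eta_k,1]$, with $m_k\ge m/2$. These samples are i.i.d. from $p_{k-1}$ conditioned on $(\eta_k,1]$. Let $X=1/p_k(z)$ for one such sample $z$.

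Suppose $k\le J$. Then $z$ has density $q_{k-1}/c'$ on $(\eta_k,1]$, where $c'=\int_{\eta_k}^1q_{k-1}\ge c_k$. Hence
$$\mathbb EX=\frac{c_k}{c'}\int_{\eta_k}^1\max\Big\{1,\frac{b_k}z\Big\}\,dz\le1-b_k+\alpha b_k=1-\epsilon b_k .$$
We have $X\ge c_k$, with equality on $[b_k,1]$. Using (5),
$$\operatorname{Var}X\le\mathbb E(X-c_k)^2\le\int_{\eta_k}^{b_k}\frac{q_{k-1}}{q_k^2}\le\frac{b_k}{q_k(\eta_k)}\le\frac{e\,m\,b_k^2}K .$$
Failure of (c) requires $\bar X_k-\mathbb EX\ge\epsilon b_k/2$. By Chebyshev's inequality, this has probability at most $8e/(K\epsilon^2)\le0.022/H$.

Suppose $k=J+1$, and write $\eta=\eta_J$. Then $z\sim p_J$, so
$$\mathbb EX=1-\eta+\frac{\beta^2}{2(1-\beta^2)}\le1-\frac\eta2 .$$
Using (5) and $m\eta\ge2K$,
$$\operatorname{Var}X\le\mathbb E(X-c_J)^2\le\frac{b_J}{q_J(\eta)}+4\beta^2\le\frac{9m\eta^2}K .$$
Failure of (c) requires $\bar X_k-\mathbb EX\ge\eta/4$. This has probability at most $288/K\le0.022/H$.

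Summing over the three conditions and at most $H$ fits gives $\Pr(\mathcal E_{J+1})\ge0.9$.

**The final error.** On $\mathcal E_{J+1}$, by (6) and (b), the masses that $\hat f$ gives to $(1/2,3/4]$ and $(3/4,1]$ differ by at least $\beta/4$. The true masses are equal. So
$$d_{tv}(\hat f,Z^\pi)\ge\beta/8=\sqrt{\eta_J/128}.$$
If $J=H-1$, then $\eta_J\ge H^2e^{\sqrt H}/m$. Otherwise the maximality of $J$ gives $\eta_J>e^{-3}$. Since $128e^3<51^2$, the theorem follows. ∎

### B.4 Proof of Corollary 4.7

If $m<H^2e^{\sqrt H}/(51\varepsilon)^2$, then Theorem 4.6 gives an instance with error greater than $\varepsilon$ with probability at least $0.9$.

For the upper bound, apply Theorem 4.4 with $C=1$, $\delta=0.1$ and $\iota=O(H^5\log(mH))$. It suffices that $m/\log(mH)$ exceed a constant multiple of $H^7e^{\sqrt H}/\varepsilon^2$. This holds for all $m$ above the stated bound. ∎

### B.5 Proof of Theorem 4.9

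Write $\mathcal K_h(f)=\mathbb E_{\rho_h}\mathrm{KL}(Z_h^\pi(x,a)\|f(x,a))$. We may assume that all the infima in the theorem are finite. Fix $h$, and take $f^*\in\mathcal F_h$ with $\mathcal K_h(f^*)<\infty$. Put $Z=Z_h^\pi$ and $g=\mathcal T^\pi\hat f_{h+1}$.

By backward induction on $h$ and Lemma A.1, $\mathcal K_h(g)$ has finite expectation. The posterior mean is positive wherever $f^*$ is. So $g$, $f^*$ and $\hat f_h$ are positive $Z$-almost everywhere. Integrating with respect to $\rho_h\otimes\nu$ and using $\log t\le t-1$,
$$\mathcal K_h(\hat f_h)=\mathcal K_h(g)+\mathcal K_h(f^*)+\int Z\log\frac{g\,f^*}{Z\,\hat f_h}\le\mathcal K_h(g)+\mathcal K_h(f^*)+\int g\,\frac{f^*}{\hat f_h}-1 .$$
Given $\hat f_{h+1}$, the triples are i.i.d. with density $g$. By Lemma A.5, the last integral has conditional expectation at most $1+D/(m+1)$. Taking expectations, applying Lemma A.1, and optimizing over $f^*$ gives
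$$\mathbb E\,\mathcal K_h(\hat f_h)\le C_{h+1}\,\mathbb E\,\mathcal K_{h+1}(\hat f_{h+1})+\inf_{f\in\mathcal F_h}\mathcal K_h(f)+\frac D{m+1},$$
where the first term is absent for $h=H$. Unrolling and applying the second part of Lemma A.1 proves the KL bound. The total variation bound follows from Pinsker's and Jensen's inequalities. ∎
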